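\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\Risk}{\mathcal R}
\newcommand{\K}{\mathbb K}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\hp}{\widehat\pi}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp thresholds for testing conditional independence in multivariate
mixtures of power series distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to test whether $d$-dimensional
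count data come from a conditionally independent mixture with an unrestricted
number of classes. For Poisson, Geometric and Negative Binomial components with
bounded means, the smallest sample size $n$ that detects all departures of size
$\epsilon$ in total variation satisfies
$2\log n=dH+\sqrt{dV}\,\Phi^{-1}(1-\epsilon)+o(\sqrt d)$. Here $H$ is the largest
entropy of a univariate mixture and $V$ is the variance of the corresponding
log-probability. Checking the assumption thus takes exponentially more data than
estimating the distribution under it. We also find the threshold for the latent
class model with categorical items. It can exceed both the square root of the
number of cells and the sample size needed for estimation, and its exponent is an
explicit Legendre transform. Above this threshold polynomially small departures
are detectable, while below it departures of order $d^{-1/2}$ are not. The tests
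that attain both thresholds are built from an averaged EM iteration.
\end{abstract}

\section{Introduction}

\subsection{General scope and existing literature}

A multivariate mixture is usually kept tractable by assuming that the coordinates
are independent within each class; see \cite{HZ} and \cite{AMR}. Balabdaoui,
Besdziek and Wang \cite{BBW}, extending their univariate work \cite{BBW1},
combined this assumption with the non-parametric mixture model of \cite{Lindsay}
for power series distributions (PSDs). They showed that the maximum likelihood
estimator (MLE) converges at the rate $(\log(nd))^{1+d/2}n^{-1/2}$ in the
Hellinger distance. They also stressed that the assumption should be checked
before it is used, and proposed a bootstrap test, which they studied by
simulation.

When $d$ is fixed, the empirical estimator is $n^{-1/2}$-consistent in $\ell_1$,
and a test is obtained by measuring its distance to the model. However, the reason
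for assuming conditional independence is that $d$ is large and most cells are
empty. The rate above says little about this situation, since it tends to zero
only if $d=O(\log n/\log\log n)$. The question we answer is the following: up to
which dimension can conditional independence be checked from the data, by any
method?

We now describe the setting. Let $b(\theta)=\sum_kb_k\theta^k$ have radius of
convergence $R$, let $\mathcal T=\{\theta\ge0:b(\theta)<\infty\}$, and let
$\K=\{k:b_k>0\}$. The associated probability mass functions (pmfs) are
\[
f_\theta(k)=\frac{b_k\theta^k}{b(\theta)},\qquad
f_{\bt}(x)=\prod_{j=1}^df_{\theta_j}(x_j),\quad x\in\K^d .
\]
For a fixed $\tilde\theta$, we denote by $\M_d$ the class of all mixtures
$\int f_{\bt}\,dQ(\bt)$, where $Q$ is any distribution on $[0,\tilde\theta]^d$. We
observe $n$ i.i.d.\ vectors with an arbitrary pmf $\pi$ on $\K^d$. With
$\TV(\pi,\pi')=\frac12\sum|\pi-\pi'|$, the minimax testing risk is
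\begin{equation}\label{risk}
\Risk_{n,d}(\epsilon)=\inf_\phi\Big\{\sup_{\pi\in\M_d}\E_\pi\phi+
\sup_{\pi:\,\TV(\pi,\M_d)\ge\epsilon}\E_\pi(1-\phi)\Big\},
\end{equation}
where $\phi$ ranges over all tests. It is non-increasing in $n$ and in $\epsilon$.
The value $1$ means that no test does better than one that ignores the data.

Our first result, Theorem \ref{counts}, covers the Poisson, Geometric and Negative
Binomial families. It shows that the critical dimension is $2\log n/H$, where $H$
is the largest entropy in $\M_1$, and it gives the limit of the smallest
detectable departure throughout the critical window. The critical sample size
$e^{dH/2}$ is a birthday bound, that is, the square root of the effective number
of cells. Our second result, Theorem \ref{categorical}, shows that this answer is
not universal. For categorical items a second obstacle appears, which is caused by
classes that are too light to be located. We determine its exponent exactly.

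For a simple null hypothesis the birthday bound is well understood; see
\cite{Paninski} and \cite{VV}. For composite hypotheses, the closest work is that
of Acharya, Daskalakis and Kamath \cite{ADK}. They first estimate the pmf in the
$\chi^2$-divergence and then test the fit, and they obtain in this way the optimal
sample size for testing independence, which is the case of one class. We follow
their two-step scheme. With an unrestricted number of classes, the difficulty lies
in the first step, and in showing that no test can avoid its cost. Our lower
bounds use the second moment method \cite{IS,Paninski} and priors with matching
moments \cite{LNS,JN,WY}. The second order term is obtained by an argument in the
style of Strassen \cite{Strassen}.

Recent work on non-parametric Poisson mixtures has sharpened the theory of the MLE
in fixed dimension \cite{ZV,HMQ}. In \cite{Ali}, zero covariance of two latent
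intensities is tested, with conditional independence taken for granted. To our
knowledge, no threshold for \eqref{risk} was known.

\subsection{Organization of the paper}

Section \ref{sec:counts} treats PSDs with infinite support and introduces the
estimator behind our tests. Section \ref{sec:finite} treats categorical items.
Section \ref{sec:concl} lists what remains open. Three auxiliary results are
proved in the Appendix. Throughout, $\Phi$ is the standard normal distribution
function, $\Ent(p)=-\sum p\log p$, and $h_2(s)$ is the entropy of a Bernoulli$(s)$
variable. The letter $c$ denotes positive constants that do not depend on $n$ or
$d$.

\section{The threshold for infinite support}\label{sec:counts}

\subsection{Assumptions on the mixture model}

Put $\bar f(k)=\sup_{\theta\le\tilde\theta}f_\theta(k)$ and define
\[
H=\max_{p\in\M_1}\Ent(p)=\Ent(p_*),\qquad
V=\Var_{p_*}\{\log p_*(X)\},\qquad S=\sum_k\bar f(k).
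\]
The quantity $S$ is the Shtarkov sum of the family \cite{Shtarkov}. We make two
assumptions.

\medskip
\noindent\textbf{Assumption (A1).} $\K=\N$ and $0<\tilde\theta<R$.

\noindent\textbf{Assumption (A2).} $S^2<e^H$.
\medskip

Assumption (A1) is the compact support condition of \cite{BBW}. It implies that
$S<\infty$, that $p_*$ exists and is unique, and that $0<V<\infty$; see Lemma
\ref{typical}. Assumption (A2) places no restriction on the usual families.

\begin{proposition}\label{families}
Assumption (A2) holds for every $\tilde\theta\in(0,R)$ in the Poisson family, the
Geometric family, and the Negative Binomial family with any stopping parameter
$v>0$.
\end{proposition}

To make sure that our lower bound concerns dependence within classes, and not the
form of the marginals or the value of $\tilde\theta$, we use two more classes. Let
$\M_d^\infty$ consist of the mixtures $\int f_{\bt}\,dQ$ with $Q$ arbitrary on
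$\mathcal T^d$. Let $\mathcal D_d$ consist of the mixtures of pmfs, not
necessarily of product form, whose univariate marginals all belong to
$\{f_\theta:\theta\le\tilde\theta\}$.

\subsection{The critical sample size}

\begin{theorem}\label{counts}
Under Assumptions (A1) and (A2), the following statements hold.
\begin{enumerate}
\item Let $t\in\mathbb R$ and $\epsilon\in(0,1)$. If $d\to\infty$ and
$2\log n=dH+t\sqrt{dV}+o(\sqrt d)$, then
\[
\Risk_{n,d}(\epsilon)\to
\begin{cases}0&\text{if }\epsilon>\Phi(-t),\\
1&\text{if }\epsilon<\Phi(-t).\end{cases}
\]
The second limit does not require (A2). It remains true if the alternatives are
restricted to those $\pi\in\mathcal D_d$ with $\TV(\pi,\M_d^\infty)\ge\epsilon$.
\item For every $r>H/2$ there is $\gamma>0$ such that
$\Risk_{n,d}(n^{-\gamma})\le n^{-\gamma}$ for all large $n$ and all
$1\le d\le(\log n)/r$.
\end{enumerate}
In particular, for fixed $\epsilon,\alpha\in(0,1)$, the smallest $n$ with
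$\Risk_{n,d}(\epsilon)\le\alpha$ satisfies
\[
2\log n=dH+\sqrt{dV}\,\Phi^{-1}(1-\epsilon)+o(\sqrt d).
\]
\end{theorem}

\begin{rem}
Let $n=\lfloor e^{rd}\rfloor$ with $\log S<r<H/2$. Step 1 of the proof gives an
estimator that converges at a polynomial rate in $n$, uniformly over $\M_d$. Yet
$\Risk_{n,d}(\epsilon)\to1$ for every $\epsilon<1$. In this range the model can be
fitted accurately if it is true, but no procedure, including the bootstrap test of
\cite{BBW}, can separate it from all the dependent mixtures that are almost
singular to it.
\end{rem}

\begin{rem}
If $k\mapsto f_{\tilde\theta}(k)$ is non-increasing, then $p_*=f_{\tilde\theta}$.
Indeed, by stochastic monotonicity,
$\Ent(p)\le-\sum p\log f_{\tilde\theta}\le\Ent(f_{\tilde\theta})$ for $p\in\M_1$.
For Geometric components with means at most $M$, this gives
\[
H=(1+M)\log(1+M)-M\log M,\qquad V=M(1+M)\log^2(1+1/M).
\]
For Poisson components with means at most $1$, we find $e^{H/2}\approx1.92$ and
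$S\approx1.63$.
\end{rem}

The proof rests on three lemmas. The MLE over a convex hull is characterized by
the inequalities $n^{-1}\sum_ig(X_i)/\hp(X_i)\le1$ for all components $g$. The
first lemma produces an estimator for which these inequalities nearly hold in the
population. It uses a damped form of the EM update for mixing weights (see
\cite{Cover}), with fresh observations at each step.

\begin{lemma}\label{EM}
Let $p$ be a positive pmf on $\K^d$, $T\ge1$ and $0<\eta\le1/10$. Let $\G$ be a
finite family of at least two functions with $0\le g\le Tp$ and $\sum g\le1$. Put
\[
L=\lceil\eta^{-1}\log|\G|\rceil,\qquad
n_0=\lceil T\eta^{-3}\log(L|\G|/\eta)\rceil .
\]
From $Ln_0$ observations with any pmf $\pi$, one can construct a positive pmf
$\hp$ such that, with probability at least $1-\eta$,
\[
\max_{g\in\G}\sum_x\frac{\pi(x)g(x)}{\hp(x)}\le1+5\eta .
\]
\end{lemma}

\begin{proof}
Split the data into $L$ batches of size $n_0$, and let $w_1$ be uniform on $\G$.
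Given $w_l$, put
\[
\pi_l=(1-\eta)\sum_gw_l(g)g+\eta p,\qquad a_l(g)=\sum\pi g/\pi_l .
\]
Let $\hat a_l(g)$ be the average of $g/\pi_l$ over batch $l$, and define the
probability vector $w_{l+1}(g)=w_l(g)\{\hat a_l(g)+\eta\}/Z_l$. The normalizing
constant satisfies $Z_l\le(1-\eta)^{-1}+\eta$. Since $w_{L+1}(g)\le1$,
\[
\prod_{l=1}^L\{\hat a_l(g)+\eta\}^{1/L}\le|\G|^{1/L}\max_lZ_l
\le e^\eta\{(1-\eta)^{-1}+\eta\}.
\]
Condition on the first $l-1$ batches. The variable $Y=\eta g(X)/(T\pi_l(X))$ lies
in $[0,1]$, so that $\E e^{-\eta Y}\le e^{-\eta(1-\eta)\E Y}$. Markov's inequality
gives
\[
P\big(\hat a_l(g)+\eta<(1-\eta)a_l(g)\big)\le e^{-n_0\eta^3/T}\le\eta/(L|\G|).
\]
Hence, with probability at least $1-\eta$, none of these events occurs. The
average $L^{-1}\sum_l\pi_l$ has mass at most one. Let $\hp$ be its normalization,
so that $\hp\ge\prod_l\pi_l^{1/L}$. By H\"older's inequality,
\[
\sum\frac{\pi g}{\hp}\le\prod_la_l(g)^{1/L}
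\le\frac{e^\eta}{1-\eta}\Big(\frac1{1-\eta}+\eta\Big)\le1+5\eta.\qedhere
\]
\end{proof}

The second lemma is a version of the reduction in \cite{ADK}. It holds for any
class $\M_d$.

\begin{lemma}\label{reduction}
Let $A\subset\K^d$ be finite, $\xi(A)=\sup_{\pi\in\M_d}\pi(A^c)$ and
$\delta\in(0,1)$. Suppose that a pmf $\hp$, computed from $n_1$ observations,
satisfies $\sum\pi^2/\hp\le1+\delta^2/2$ with probability at least $1-\eta$
whenever $\pi\in\M_d$. Then
\[
\Risk_{n_1+2n_2,d}\big(\xi(A)+2\delta\big)
\le\eta+\frac{64\sqrt{|A|+1}}{n_2\delta^2}.
\]
\end{lemma}

The third lemma counts the cells that the model can occupy.

\begin{lemma}\label{typical}
Under (A1), $S<\infty$, the maximizer $p_*$ exists and is unique, and
$0<V<\infty$. Moreover:
\begin{enumerate}
\item For all small $s>0$ and all $\theta\le\tilde\theta$, we have
$\sum f_\theta\,p_*^{-s}\le e^{sH+cs^2}$.
\item For $t\in\mathbb R$ and $\kappa>0$, there are sets $A_d\subset\N^d$ with
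$|A_d|\le ce^{dH+t\sqrt{dV}}$ and $\limsup_d\xi(A_d)\le\Phi(-t)+\kappa$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{counts}.}

\emph{Step 1: estimation in the $\chi^2$-divergence.} Let $\delta\in(0,1)$ and
$\eta=\delta^2/14$. Take a grid of $O(d/\eta)$ points in $[0,\tilde\theta]$,
including both endpoints, along which $\log b$ has increments at most $\eta/d$.
Let $\G$ consist of the $f_{\bt}$ with all coordinates on the grid. For
$\theta\le\theta'$ we have $f_\theta\le\{b(\theta')/b(\theta)\}f_{\theta'}$.
Rounding upwards therefore shows that each $f_{\bt}$ is at most $e^\eta g$ for
some $g\in\G$. We apply Lemma \ref{EM} with $p=(\bar f/S)^{\otimes d}$ and
$T=S^d$, which takes at most $cS^dd^3\delta^{-9}$ observations. For
$\pi=\int f_{\bt}\,dQ\in\M_d$ we obtain, with probability at least $1-\eta$,
\[
\sum\frac{\pi^2}{\hp}=\int\sum\frac{\pi f_{\bt}}{\hp}\,dQ(\bt)
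\le e^\eta(1+5\eta)\le1+\frac{\delta^2}2 .
\]
By Lemma \ref{reduction}, for every finite $A$,
\begin{equation}\label{master}
\Risk_{n,d}\big(\xi(A)+2\delta\big)\le\delta^2+\frac{c\sqrt{|A|+1}}{n\delta^2}
\qquad\text{if }n\ge cS^dd^3\delta^{-9}.
\end{equation}

\emph{Step 2: the upper bounds.} If $\epsilon>\Phi(-t)$, choose $t'<t$ and
$\kappa>0$ with $\Phi(-t')+\kappa<\epsilon$. Use \eqref{master} with $\delta=1/d$
and the set of Lemma \ref{typical} for $t'$. The condition on $n$ holds for large
$d$ by (A2), and $\sqrt{|A_d|+1}/n\le e^{-c\sqrt d}$. This proves the first limit.

For statement 2, choose $a\in(H/r,2)$ and let
$A=\{x:p_*^{\otimes d}(x)\ge n^{-a}\}$. Then $|A|\le n^a$ and $S^d\le n^{a/2}$. By
Markov's inequality and Lemma \ref{typical},
\[
\xi(A)\le n^{-as}e^{d(sH+cs^2)}\le n^{-s\{a-(H+cs)/r\}},
\]
which is a negative power of $n$ if $s$ is small. It remains to take for $\delta$
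a small negative power of $n$ in \eqref{master}.

\emph{Step 3: a dependent block.} Put $f=f_{\tilde\theta}$,
$g=\I_{\{1\}}-\I_{\{2\}}$ and $c_0=\min\{f(1),f(2)\}^2$. For $s=\pm1$,
\[
G_s=f\otimes f+s\,c_0\,g\otimes g
\]
is a pmf on $\N^2$ with both marginals equal to $f$. Define
\[
\psi_0=\frac{\I_{\{0\}}}{b_0},\qquad
\psi_1=\frac{\I_{\{1\}}}{b_1}-\tilde\theta\psi_0,\qquad
\psi_2=\frac{\I_{\{2\}}}{b_2}-2\tilde\theta\frac{\I_{\{1\}}}{b_1}
+\tilde\theta^2\psi_0,
\]
so that $\sum f_\theta\psi_j=(\theta-\tilde\theta)^j/b(\theta)$. The bounded
function $\Psi_s=2s\,\psi_1\otimes\psi_1-\psi_2\otimes\psi_0-\psi_0\otimes\psi_2$
has mean $2c_0/b_1^2>0$ under $G_s$. Under $f_\theta\otimes f_{\theta'}$, with any
$\theta,\theta'\in\mathcal T$, its mean is
\[
-\frac{\{(\theta-\tilde\theta)-s(\theta'-\tilde\theta)\}^2}
{b(\theta)b(\theta')}\le0 .
\]
For $\mathbf s\in\{-1,1\}^L$ let $G_{\mathbf s}=\bigotimes_lG_{s_l}$ and
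$B_{\mathbf s}=\{y\in\N^{2L}:\sum_l\Psi_{s_l}(y_{2l-1},y_{2l})>Lc_0/b_1^2\}$.
Given $\kappa>0$, Hoeffding's inequality allows us to fix $L$ such that
\begin{equation}\label{block}
G_{\mathbf s}(B_{\mathbf s})\ge1-\kappa,\qquad f_{\bt}(B_{\mathbf s})\le\kappa
\quad\text{for all $\mathbf s$ and all }\bt\in\mathcal T^{2L}.
\end{equation}
The average of $G_{\mathbf s}$ over $\mathbf s$ is $F=f^{\otimes2L}$.

\emph{Step 4: the lower bound.} If $\epsilon<\Phi(-t)$, choose $t'>t$ and
$\kappa>0$ with $\Phi(-t')>\epsilon+2\kappa$. Let $P_*=p_*^{\otimes(d-2L)}$ and
$E=\{x:P_*(x)\le e^{-dH-t'\sqrt{dV}}\}$. By the central limit theorem,
$P_*(E)\to\Phi(-t')$. Draw independent uniform sign vectors $\mathbf s(x)$,
$x\in E$, and put
\[
\pi_{\mathbf s}(x,y)=P_*(x)\big\{G_{\mathbf s(x)}(y)\I_E(x)+F(y)\I_{E^c}(x)\big\}.
\]
Writing $P_*$ as a mixture of products shows that
$\pi_{\mathbf s}\in\mathcal D_d$. By \eqref{block}, the set
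$\{(x,y):x\in E,\ y\in B_{\mathbf s(x)}\}$ has probability at least
$P_*(E)-\kappa$ under $\pi_{\mathbf s}$. It has probability at most $\kappa$ under
every product $f_{\bt}$, hence under every element of $\M_d^\infty$. Thus
$\TV(\pi_{\mathbf s},\M_d^\infty)\ge\epsilon$ for large $d$.

Let $\pi_0=P_*\otimes F\in\M_d$, and let $\mathbf s'$ be an independent copy of
$\mathbf s$. The variables
$\zeta_x=\sum_yG_{\mathbf s(x)}(y)G_{\mathbf s'(x)}(y)/F(y)-1$ are independent,
centered and bounded by a constant. The second moment of the likelihood ratio of
$\E\pi_{\mathbf s}^{\otimes n}$ with respect to $\pi_0^{\otimes n}$ is therefore
\[
\E\Big(1+\sum_{x\in E}P_*(x)\zeta_x\Big)^n
\le\exp\Big(cn^2\sum_{x\in E}P_*(x)^2\Big)
\le\exp\big(cn^2e^{-dH-t'\sqrt{dV}}\big)\to1 .
\]
Hence $\TV(\E\pi_{\mathbf s}^{\otimes n},\pi_0^{\otimes n})\to0$, which proves the
second limit. The last assertion of the theorem follows from statement 1 and
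monotonicity in $n$.\hfill$\Box$

\section{Finite support: a threshold beyond the birthday bound}\label{sec:finite}

Let now $\K=\{0,\ldots,m-1\}$ with $m\ge2$. Every pmf on $\K^d$ is a mixture of
point masses, so conditional independence has content only if the category
probabilities are restricted. Fix $\rho\in(0,1)$. In this section, $\M_d$ is the
class of mixtures of product pmfs in which every category has probability at least
$(1-\rho)/m$. For $m=2$ this is the PSD model with $b(\theta)=1+\theta$ and
$\theta\in[\delta_0,1/\delta_0]$, where $\delta_0=(1-\rho)/(1+\rho)$. The class
$\M_d$ is the convex hull of the pmfs
\[
f_a(x)=\prod_{j=1}^d\Big(\rho\,\I_{\{x_j=a_j\}}+\frac{1-\rho}m\Big),
\qquad a\in\K^d .
\]
We write $u=m^{-d}$, and use the same letter for the uniform pmf, which belongs to
$\M_d$. Define
\[
\Lambda(\alpha)=\log\frac{(1+(m-1)\rho)^\alpha+(m-1)(1-\rho)^\alpha}m,\qquad
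\Lambda^*(z)=\sup_{\alpha\in\mathbb R}\{\alpha z-\Lambda(\alpha)\}.
\]
Then $\sum_xf_a(x)^\alpha u^{1-\alpha}=e^{d\Lambda(\alpha)}$, $\Lambda(1)=0$ and
$\Lambda(2)=\log(1+(m-1)\rho^2)$.

\begin{theorem}\label{categorical}
Let $\tau=\max\{\tfrac12\log m,\ \Lambda^*(\Lambda(2))\}$.
\begin{enumerate}
\item If $r>\tau$, there is $\gamma>0$ such that
$\Risk_{n,d}(e^{-\gamma d})\le e^{-\gamma d}$ for all large $d$ and all
$n\ge e^{rd}$.
\item If $0<r<\tau$ and $n\le e^{rd}$, then
$\Risk_{n,d}\big(1/(25\sqrt{d\log m})\big)\to1$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{rem}\label{compare}
The function $\alpha\mapsto\alpha\Lambda(2)-\Lambda(\alpha)$ is strictly concave
and equals $\Lambda(2)$ at $\alpha=1$ and at $\alpha=2$. Its maximum is thus
attained in $(1,2)$, and
\[
\Lambda^*(\Lambda(2))>\Lambda(2)>\Lambda'(1).
\]
The number $\Lambda'(1)$ is the Shannon capacity of the kernel. As the theory of
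channel resolvability \cite{HV} suggests, any $r>\Lambda'(1)$ suffices for
estimation. To see this, apply Lemma \ref{EM} to $g_a=f_a\I\{f_a\le e^{r'd}u\}$,
where $\Lambda'(1)<r'<r$. Then $\pi^\circ=\int g_a\,dQ\le\pi$ has mass $1-\xi$
with $\xi$ exponentially small, and $\sum(\pi^\circ-\hp)^2/\hp\le5\eta+2\xi$.
Hence testing is exponentially harder than estimation for all $m$ and $\rho$. For
binary items with probabilities in $[0.05,0.95]$, the birthday exponent is
$0.347$, the capacity is $0.495$, and $\tau=0.609$, to three decimals.
\end{rem}

The new exponent has the following origin. A class whose weight is slightly above
$e^{-d\Lambda(2)}$ rises above the uniform background only on a small Hamming
ball. This ball contains no observation until
$n\approx e^{d\Lambda^*(\Lambda(2))}$. Many such classes together can imitate a
diffuse perturbation that lies outside the model.

We begin with the upper bound. The peak of $f_a$ near $a$ is too high for Lemma
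\ref{EM}. We control it through a shell around $a$ that is large enough to be
observed.

\begin{proposition}\label{peaks}
Let $r>\Lambda^*(\Lambda(2))$. For every small $\gamma>0$ and all large $d$, there
is a pmf $\widetilde\pi$, computed from at most $e^{rd}/2$ observations, such that
for every $\pi\in\M_d$,
\[
P\Big(\sum\pi^2/\widetilde\pi\le1+7e^{-\gamma d}\Big)\ge1-e^{-\gamma d}.
\]
\end{proposition}

\begin{proof}
Let $\dist$ be the Hamming distance, $\mathcal S_j(a)$ the sphere of radius $j$
around $a$, and $N_j$ its cardinality. On this sphere $f_a$ equals
$\varphi_j=ue^{d\ell(j/d)}$, where
\[
\ell(s)=(1-s)\log(1+(m-1)\rho)+s\log(1-\rho).
\]
Put $s_0=1-1/m$. Then $\Lambda$ is the cumulant generating function of $\ell(I)$
for $I\sim\mathrm{Bernoulli}(s_0)$. Consequently
$\Lambda^*(\ell(s))=\log m-h_2(s)-s\log(m-1)$, and Stirling's formula gives
$uN_j=\exp\{-d\Lambda^*(\ell(j/d))+O(\log d)\}$. Since
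$\ell(0)>\Lambda(2)>0>\ell(s_0)$, we can fix $s\in(0,s_0)$ with
\[
\gamma_0:=\ell(s)-\Lambda(2)>0,\qquad\Lambda^*(\ell(s))<r .
\]
Let $B_a=\{y:|\dist(y,a)-sd|\le\sqrt d\}$, let $\sigma_a$ be the uniform pmf on
$B_a$, and let $g_a=f_a\I\{\dist(\cdot,a)>sd\}$. Uniformly over
$|i-sd|\le\sqrt d$,
\begin{equation}\label{shell}
N_i=|B_a|e^{O(\sqrt d)},\qquad\varphi_i=ue^{d\ell(s)+O(\sqrt d)}.
\end{equation}
Because $\ell(s)\le\Lambda^*(\ell(s))$, all $g_a$ and $\sigma_a$ are bounded by
$Tu$ with $T=e^{d\Lambda^*(\ell(s))+O(\sqrt d)}$. Apply Lemma \ref{EM} to these
$2m^d$ functions with $\eta=e^{-\gamma d}$, where $3\gamma<\gamma_0$ and
$4\gamma<r-\Lambda^*(\ell(s))$. This takes $o(e^{rd})$ observations. We work on
the event where the conclusion of the lemma holds.

Decompose $\pi=\int f_a\,dQ(a)$ as $\pi^\circ+\sum_{j\le sd}\pi^{(j)}$, with
$\pi^\circ=\int g_a\,dQ(a)$ and
$\pi^{(j)}=\varphi_j\int\I_{\mathcal S_j(a)}\,dQ(a)$. As $\pi^\circ\le\pi$,
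\begin{equation}\label{bulk}
\sum(\pi^\circ)^2/\hp\le1+5\eta .
\end{equation}

Fix $j\le sd$, and define $t_j\in[0,1)$ by $(1-t_j)j+t_js_0d=sd$. Let $K_j(x,y)$
be the symmetric Markov kernel that replaces each coordinate, independently with
probability $t_j$, by a uniform category. Then $\hp_j(x)=\sum_yK_j(x,y)\hp(y)$ is
a pmf. Suppose that $x\in\mathcal S_j(a)\cap\mathcal S_j(a')$ and
$Y\sim K_j(x,\cdot)$. Both $\dist(Y,a)$ and $\dist(Y,a')$ have mean $sd$ and
variance at most $d/4$, so that $P(Y\in B_a\cap B_{a'})\ge1/2$. By the
Cauchy--Schwarz inequality,
\[
\frac1{\hp_j(x)}\le4\sum_{y\in B_a\cap B_{a'}}\frac{K_j(x,y)}{\hp(y)}.
\]
The function $y\mapsto\sum_{x\in\mathcal S_j(a')}K_j(x,y)$ has total mass $N_j$
and is constant on each sphere $\mathcal S_i(a')$, where it is therefore at most
$N_j/N_i$. Summing over $x$ and using \eqref{shell}, we obtain
\[
\sum_{x\in\mathcal S_j(a)\cap\mathcal S_j(a')}\frac1{\hp_j(x)}
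\le\frac{N_j\,e^{O(\sqrt d)}}{ue^{d\ell(s)}}
\sum_y\frac{\sigma_a(y)f_{a'}(y)}{\hp(y)}.
\]
Multiply by $\varphi_j^2$ and integrate with respect to $dQ(a)\,dQ(a')$. Since
$\varphi_j^2N_j/u\le e^{d\Lambda(2)}$ and $\sum\sigma_a\pi/\hp\le1+5\eta$, this
yields
\begin{equation}\label{peak}
\sum(\pi^{(j)})^2/\hp_j\le e^{-\gamma_0d+O(\sqrt d)},
\end{equation}
uniformly in $j$ and $Q$. Finally, let
\[
\widetilde\pi=(1-\eta)\hp+\frac\eta{\lfloor sd\rfloor+1}\sum_{j\le sd}\hp_j .
\]
By \eqref{bulk}, \eqref{peak} and Minkowski's inequality,
\[
\Big(\sum\frac{\pi^2}{\widetilde\pi}\Big)^{1/2}
\le\Big(\frac{1+5\eta}{1-\eta}\Big)^{1/2}
+\eta^{-1/2}e^{-\gamma_0d/2+O(\sqrt d)}=1+3\eta+o(\eta).\qedhere
\]
\end{proof}

The next result shows that no test can do with a smaller exponent.

\begin{proposition}\label{hidden}
Let $0<r<\Lambda^*(\Lambda(2))$, $n=\lfloor e^{rd}\rfloor$ and
$\beta=(24\,d\log m)^{-1/2}$. Then $\Risk_{n,d}(\beta/5)\to1$.
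\end{proposition}

\begin{proof}
\emph{Step 1: two priors.} By Remark \ref{compare}, there are $\alpha\in(1,2)$ and
$\gamma>0$ with $r+2\gamma\alpha\le\alpha\Lambda(2)-\Lambda(\alpha)$. Put
\[
N=e^{d\Lambda(2)},\qquad w=e^{\gamma d}/N,\qquad z_0=e^{2\gamma d}/N,\qquad
\sigma=\beta\sqrt{u/N}.
\]
Since $f_a(x)=f_x(a)$, we have
\begin{equation}\label{scales}
\sigma^2\sum_af_a(x)^2=\beta^2u^2,\qquad nz_0^\alpha e^{d\Lambda(\alpha)}\le1 .
\end{equation}
Also $\zeta:=\sigma/w\to0$, because $uN\le1$. Fix an integer
$J\ge2\gamma^{-1}\log m$. Let $L_0,\ldots,L_J$ be the Lagrange polynomials for the
nodes $0,\ldots,J$, and put $c_j=\{L_j(\zeta)+L_j(-\zeta)\}/2$. Then
$\sum_jc_j=1$ and $c_j=O(\zeta^2)$ for $j\ge1$. With
$Z=\sum_jc_j^+=1+O(\zeta^2)$, the probability measures
\[
\nu_0=\frac1Z\sum_{j=0}^Jc_j^+\delta_{jw},\qquad
\nu_1=\frac1Z\Big(\frac{\delta_\sigma+\delta_{-\sigma}}2
+\sum_{j=0}^Jc_j^-\delta_{jw}\Big)
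\]
have the same moments up to order $J$, by the interpolation formula.

Let $W_a$, $a\in\K^d$, be i.i.d.\ with law $\nu_0$ or $\nu_1$, and put
$\lambda=u+\sum_aW_af_a$. Write $W_a=W_a'+W_a''$ with
$W_a'=W_a\I\{|W_a|=\sigma\}$. Then $W_a'$ is symmetric, $W_a''\ge0$, and
\begin{equation}\label{mass}
\E\sum_aW_a''=O(m^d\zeta^2w)=O(e^{-\gamma d}),\qquad
\Var\sum_aW_a'\le\beta^2/N .
\end{equation}
Thus the total mass $|\lambda|=\sum_x\lambda(x)$ tends to $1$ in probability.
Under $\nu_0$ we have $\lambda/|\lambda|\in\M_d$. By \eqref{scales} and
Hoeffding's inequality,
\begin{equation}\label{positive}
P\big(\min_x\lambda(x)<u/2\big)\le m^de^{-1/(8\beta^2)}=m^{-2d}.
\end{equation}
This bound holds whenever the $W_a$ are independent and each has one of the laws
$\nu_0$, $\nu_1$ or $\delta_0$.

\emph{Step 2: the second prior is far from the model.} Under $\nu_1$, put
$U(x)=(\beta u)^{-1}\sum_aW_a'f_a(x)$, so that
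$\lambda=u+\beta uU+\sum_aW_a''f_a$. Let $\psi(x)$ be $U(x)$ truncated to
$[-1,1]$. The variable $U(x)$ is symmetric, with variance $1/Z$ and fourth moment
at most $3$. As $U\psi=\min(U^2,|U|)\ge U^2-\frac4{27}U^4$, we get
$\E U(x)\psi(x)\ge1/2$ for large $d$. Changing one $W_a$ changes
$\sum_xuU(x)\psi(x)$ by at most $4\sigma/\beta$, and
$m^d\sigma^2/\beta^2=1/N\to0$. The bounded differences inequality gives
\begin{equation}\label{signal}
\sum_xuU(x)\psi(x)\ge1/2-o_P(1).
\end{equation}
Next, $\sum\psi f_a$ has mean zero, and changing $W_{a'}$ changes it by at most
$2\sigma(\beta u)^{-1}\sum f_af_{a'}$. The function $a'\mapsto\sum f_af_{a'}$ is
the pmf $f_a$ with $\rho$ replaced by $\rho^2$. Hence the squares of these bounds
add up to
\[
4\Big(\frac{1+(m-1)\rho^4}{1+(m-1)\rho^2}\Big)^d,
\]
which is exponentially small. By the same inequality and a union bound over $a$,
with probability tending to one we have $|\sum\psi\pi|\le1/d$ for all
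$\pi\in\M_d$, including $\pi=u$. Together with \eqref{mass} and \eqref{signal},
this gives $\sum\psi\lambda\ge\beta(1/2-o_P(1))$. Since $|\psi|\le1$, it follows
that, with probability tending to one, $\lambda/|\lambda|$ is a pmf with
$\TV(\lambda/|\lambda|,\M_d)\ge\beta/5$.

\emph{Step 3: the priors cannot be distinguished.} Suppose that we observe
independent Poisson counts with means $2n\lambda(x)^+$, and let $\phi$ be any
test. For $\lambda\ge0$ its rejection probability is
\[
F(\lambda)=\sum_{(k_x)}\phi((k_x))\prod_xe^{-2n\lambda(x)}
\frac{(2n\lambda(x))^{k_x}}{k_x!}.
\]
This series defines an entire function of $\lambda\in\mathbb C^{\K^d}$, and
\[
|F(\lambda)|\le\exp\Big\{2n\sum_x\big(|\lambda(x)|-\operatorname{Re}\lambda(x)\big)\Big\}.
\]
We change the laws of the $W_a$ from $\nu_0$ to $\nu_1$ one at a time. At the step
that concerns $a$, condition on $\lambda'=\lambda-W_af_a$. By \eqref{positive}, we
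may assume $\lambda'\ge u/2$ at a cost of $m^{-2d}$. Then $\lambda'+zf_a\ge0$ for
$z$ in the supports of $\nu_0$ and $\nu_1$, because
$\sigma f_a\le\beta u\le u/2$.

For $y>0$ and $h\in\mathbb C$ we have
$|y+h|-\operatorname{Re}(y+h)\le\min\{2|h|,|h|^2/(2y)\}$. If $y\ge u/2$, this is
at most $2|h|^\alpha u^{1-\alpha}$. Therefore, by \eqref{scales},
\[
|F(\lambda'+zf_a)|\le\exp\big(4n|z|^\alpha e^{d\Lambda(\alpha)}\big)\le e^4
\qquad\text{for complex }|z|\le z_0 .
\]
By Cauchy's estimate, the $i$-th Taylor coefficient in $z$ is at most
$e^4z_0^{-i}$ in absolute value. The measures $\nu_0$ and $\nu_1$ are supported on
$[-Jw,Jw]$ and share $J$ moments, so that
\[
\Big|\int F(\lambda'+zf_a)\,d(\nu_1-\nu_0)(z)\Big|
\le2e^4\sum_{i>J}(Je^{-\gamma d})^i=O(m^{-2d}).
\]
After $m^d$ steps, the rejection probabilities under the two priors differ by
$O(m^{-d})$, uniformly in $\phi$.

Given $\lambda\ge0$, the observed points, listed in random order, are i.i.d.\ with
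pmf $\lambda/|\lambda|$. Their number exceeds $n$ with probability tending to one.
Any test for $n$ observations can thus be applied to the first $n$ points, and the
three steps show that its risk is at least $1-o(1)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{categorical}.}
For statement 1, combine Proposition \ref{peaks} with Lemma \ref{reduction},
taking $A=\K^d$, $\delta^2=14e^{-\gamma d}$, $n_2=\lfloor n/4\rfloor$ and
$\gamma<r-\frac12\log m$ small. Both the separation and the risk are exponentially
small, and the claim follows after decreasing $\gamma$.

If $r<\Lambda^*(\Lambda(2))$, statement 2 follows from Proposition \ref{hidden}.
If $r<\frac12\log m$, repeat Step 4 of the proof of Theorem \ref{counts} with
$P_*$ uniform on $E=\K^{d-L}$, with $F$ uniform on $\K^L$, and with
$G_{\mathbf s(x)}$ replaced by the point mass at a uniformly drawn $y(x)\in\K^L$.
The support of such an alternative has probability at most
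$(\rho+(1-\rho)/m)^L$ under every element of $\M_d$. The second moment is at most
$\exp(cn^2m^{-d})\to1$. Hence $\Risk_{n,d}(\epsilon)\to1$ even for every fixed
$\epsilon<1$.\hfill$\Box$

\section{Conclusions}\label{sec:concl}

For the three standard families of count distributions, conditional independence
can be checked against all alternatives up to the dimension $2\log n/H$ and no
further. For categorical items, polynomial separation rates are available up to
the dimension $\log n/\tau$ and no further. In both models, estimation remains
possible in dimensions that are larger by a constant factor. Since the Hellinger
distance $h$ satisfies $h^2\le\TV\le\sqrt2\,h$, the critical dimensions are the
same for that distance. Beyond them, a guarantee of power requires restrictions on
the alternatives.

Several questions remain open. When $\tau>\frac12\log m$, our lower bound concerns
departures of order $d^{-1/2}$, and we do not know whether departures of fixed
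size have the same exponent. We have no exact formula for PSDs that violate (A2).
Finally, our tests were designed to attain the thresholds, without regard to
computation, and we have not shown that the bootstrap test of \cite{BBW} attains
them.

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{reduction}.}
Merge $A^c$ into a single cell, which leaves $K=|A|+1$ cells. This does not
increase $\sum\pi^2/\hp$. Since $\TV(\pi,\pi')=\sum(\pi'-\pi)^+$, it decreases
$\TV(\pi,\M_d)$ by at most $\xi(A)$. From now on all pmfs are merged, and we
condition on $\hp$. Let $\bar\pi$ and $\bar\pi'$ be the empirical pmfs of two
further samples of size $n_2$. Put $\omega=\hp+1/K$ and
\[
D=\sum\frac{(\pi-\hp)^2}\omega,\qquad
Z=\sum\frac{(\bar\pi-\hp)(\bar\pi'-\hp)}\omega .
\]
We reject if $\TV(\hp,\M_d)>\delta$ or $Z>\delta^2$. Under the null hypothesis,
with probability at least $1-\eta$, we have $D\le\delta^2/2$ and
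$\TV(\hp,\M_d)\le\delta$. Under the alternative, $\TV(\hp,\M_d)\le\delta$ implies
$\TV(\pi,\hp)\ge\delta$. As $\sum\omega=2$, the Cauchy--Schwarz inequality then
gives $D\ge2\delta^2$. In both cases an error requires $|Z-D|\ge D'/2$, where
$D'=\max(D,\delta^2)$.

The covariance matrix $\Gamma$ of $(\I_{\{X=x\}}/\sqrt{\omega(x)})_x$ satisfies
$0\preceq\Gamma\preceq\mathrm{diag}(\pi/\omega)$. Its operator and Frobenius norms
are thus at most
\[
B=\Big(\sum\pi^2/\omega^2\Big)^{1/2}\le(2K+2KD)^{1/2}\le2\sqrt K\,D'/\delta^2 .
\]
With $z=\sqrt K/(n_2\delta^2)$, we get $\E Z=D$ and
$\Var Z\le2BD/n_2+B^2/n_2^2\le4(z+z^2)D'^2$. We may assume $z\le1$. Chebyshev's
inequality then bounds each of the two error probabilities by $32z$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{typical}.}
Write $\pi_q=\int f_\theta\,dq$ for a distribution $q$ on $[0,\tilde\theta]$. By
(A1), $\bar f(k)\le b_k\tilde\theta^k/b_0\le ca^k$ for some $a<1$. Hence
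$S<\infty$ and $q\mapsto\Ent(\pi_q)$ is weakly continuous. The maximizer $p_*$
exists by compactness and is unique by strict concavity. Since $H>0$, there is
$\theta_1>0$ with $p_*(k)\ge cb_k\theta_1^k$. It follows that
$\sum\bar f\,p_*^{-s}<\infty$ for small $s>0$. Thus $-\log p_*(X)$ has an
exponential moment under $f_\theta$, uniformly in $\theta$. Its mean $\mu(\theta)$
and its variance $v(\theta)$ are continuous, and $V<\infty$. Also $V>0$, because
$p_*$ has infinite support.

For $p_s=(1-s)p_*+sf_\theta$ we have
$H\ge\Ent(p_s)\ge(1-s)H-s\sum f_\theta\log p_s$. Letting $s\downarrow0$, Fatou's
lemma gives $\mu(\theta)\le H$. Property 1 follows by a Taylor expansion.

If $\pi_q=p_*$, then $\int\mu\,dq=H$. Hence $\mu=H$ holds $q$-almost everywhere,
and $\int v\,dq=V$. Fix $\gamma\in(0,V/2)$. It follows that $\Ent(\pi_q)<H$ on the
compact set $\mathcal Q=\{q:|\int v\,dq-V|\ge\gamma\}$. For $q\in\mathcal Q$ and
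small $s>0$, the pmf $p=(1-s)\pi_q+sp_*$ satisfies $-\sum\pi_q\log p<H$. By
continuity and compactness there are finitely many such pmfs $p_1,\ldots,p_J$, and
some $\gamma'>0$, with
\[
\min_{1\le j\le J}\Big(-\sum\pi_q\log p_j\Big)\le H-\gamma'
\qquad\text{for all }q\in\mathcal Q .
\]
Put $p_0=p_*$ and
$A_d=\bigcup_{j=0}^J\{x:p_j^{\otimes d}(x)\ge e^{-dH-t\sqrt{dV}}\}$. This set has
the required size. Let $q$ be the empirical distribution of the coordinates of
$\bt\in[0,\tilde\theta]^d$. If $q\in\mathcal Q$, Chebyshev's inequality gives
$f_{\bt}(A_d^c)=O(1/d)$. Otherwise, $-\log p_*^{\otimes d}(X)$ has mean at most
$dH$ and variance $d\int v\,dq$, and the Berry--Esseen theorem gives
\[
f_{\bt}(A_d^c)\le\sup_{|V'-V|\le\gamma}\Phi\big(-t\sqrt{V/V'}\big)+O(d^{-1/2}).
\]
Both bounds are uniform in $\bt$. Taking $\gamma$ small proves property
2.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{families}.}
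The Geometric family is the case $v=1$, and we regard the Poisson family as the
case $v=\infty$. Let $X$ have pmf $f=f_{\tilde\theta}$ and mean $M$.

\emph{The case $v\le1$.} Put $t=-\log f(0)$. Since
$(\partial_\theta f_\theta(k))^+\le kf_\theta(k)/\theta$, we have
$S\le1+\int_0^{\tilde\theta}b'/b=1+t$. The ratio $f(k+1)/f(k)$ is non-decreasing,
so the hazards $\lambda_k=f(k)/P(X\ge k)$ are at most $\lambda_0=e^{-t}$. The
function $h_2(\lambda)/\lambda$ is decreasing. With $y=e^t-1\ge t$, the chain rule
for entropy gives
\[
H\ge\sum_kf(k)\frac{h_2(\lambda_k)}{\lambda_k}\ge t+y\log\Big(1+\frac1y\Big)
\ge t+\frac{2y}{2y+1}>t+\frac t{1+t}\ge2\log(1+t).
\]

\emph{Upper bounds on $S$ for $v>1$.} Parametrize the family by its mean $\mu$.
The law $P_\mu$ is that of a Poisson variable with mean $G\mu$, where $G$ is Gamma
distributed with $\E G=1$, and $G=1$ if $v=\infty$. The probability of the value
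$k$ increases in $\mu$ up to $\mu=k$ and then decreases. Hence
\[
S=1+\int_0^M\partial_\mu P_\mu(X>k)\big|_{k=\lfloor\mu\rfloor}\,d\mu,\qquad
\partial_\mu P_\mu(X>k)=\E\Big[Ge^{-G\mu}\frac{(G\mu)^k}{k!}\Big]
\le\frac{k^ke^{-k}}{k!}.
\]
For $M\le1$ we get $S=2-\E e^{-GM}\le2-e^{-M}$, and for $1\le M\le2$ we get
$S\le2-(2-M)/e$. For $k\ge2$ we have $k^ke^{-k}/k!\le(4k+5)^{-1/2}$, by inspection
if $k=2$ and by Stirling's bound if $k\ge3$. The integrand is thus at most
$(4\mu+1)^{-1/2}$ for $\mu\ge2$, and
\begin{equation}\label{Sbound}
S\le\tfrac12+\sqrt{M+\tfrac14}\qquad\text{for }M\ge\tfrac32 .
\end{equation}
On $[\frac32,2]$ this follows from the linear bound, by checking the two endpoints
and using concavity.

\emph{The case $v>1$ and $M\le3/2$.} Let $X_0$ be Poisson with mean $M$. The
function $-\log f$ is convex, and $X$ dominates $X_0$ in the convex order. Hence
$H\ge\Ent(f)\ge-\E\log f(X_0)$, which is at least the entropy
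$M-M\log M+\E\log X_0!$ of $X_0$. The function $M-M\log M-2\log(2-e^{-M})$
vanishes at $0$ and is positive at $1$. It is concave because
$4Me^M<(2e^M-1)^2$. This settles $M\le1$. For $1\le M\le3/2$, monotonicity of the
Poisson entropy gives
\[
H\ge1+e^{-1}\big(\tfrac12\log2+\tfrac16\log6\big)>1.23>
2\log\big(2-\tfrac1{2e}\big)\ge2\log S .
\]

\emph{The case $v>1$ and $M\ge3/2$.} Write $X=Y+Z$, where $Y$ and $Z$ are
independent and Negative Binomial with parameter $\tilde\theta$ and stopping
parameters $v-1$ and $1$. Put $\kappa=\E Z=M/v$. In the Poisson case take $Y=X$
and $Z=\kappa=0$. The sequence $P(Y>k)$ is a multiple of an element of $\M_1$,
since
\[
\sum_kP(Y>k)z^k=(v-1)\int_0^\kappa\{1+s(1-z)\}^{-v}\,ds,
\]
with $\int_0^Me^{-s(1-z)}ds$ on the right in the Poisson case. The same is then
true of $g(k)=P(Y>k)+af(k)$ for $a>0$. By the strict form of Jensen's inequality,
\[
e^H>\Big(\sum g\Big)^2\Big/\sum g^2\ge2\sum g-\sum g^2 .
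\]
Let primes denote independent copies. We have $\sum g=\E Y+a$ and
$\sum g^2=\E\min(Y,Y')+2aP(Y'>X)+a^2P(X=X')$. Optimizing over $a$ gives
\begin{equation}\label{Hbound}
e^H>\E Y+\tfrac12\E|Y-Y'|+\frac{P(X\ge Y')^2}{P(X=X')}.
\end{equation}
Put $\omega=P(|Y-Y'|\le Z)$. By symmetry, $P(X\ge Y')=(1+\omega)/2$. From
$P(Z'-Z=j)=P(Z\ge|j|)/(1+2\kappa)$ we get $P(X=X')=\omega/(1+2\kappa)$. The
identity $kP(Y=k)=f(k-1)\E Y$ yields
\[
\tfrac12\E|Y-Y'|=\E[Y\sgn(Y-Y')]=\E Y\cdot\E\sgn(X+1-Y')\ge(M-\kappa)\omega .
\]
Inserting these in \eqref{Hbound} and using the inequality of arithmetic and
geometric means, we find
\[
e^H>M+\tfrac12+\omega\Big(M+\frac14-\frac\kappa2\Big)+\frac{1+2\kappa}{4\omega}
\ge M+\tfrac12+\sqrt{M+\tfrac14+\kappa(2M-\kappa)} .
\]
As $\kappa\le M$, the right-hand side is at least
$\big(\frac12+\sqrt{M+1/4}\,\big)^2$, and \eqref{Sbound} completes the
proof.\hfill$\Box$

\end{document}
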